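# A ratchet effect in a zeroth-order multiscale sampler: sharp conditions for ignoring rapid oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zeroth-order multiscale sampler estimates the gradient of a potential by finite differences of size $\sigma$ along $J$ Ornstein–Uhlenbeck directions with correlation time $\varepsilon$. Della Noce and Vaes showed that it ignores a periodic perturbation of period $\delta$ when $\varepsilon/J$, $\delta$ and $\sigma$ tend to zero one after the other. We determine when these limits can be taken together, for the continuous-time sampler with a scalar potential on the torus, in the range $\sigma\ge3\delta\sqrt{\log(1/\delta)}$, $\varepsilon\le J\sigma^2$. The sampler acts there as a Brownian ratchet: it turns the oscillations into a constant force, which we compute. In dimension $d\ge2$, it ignores every smooth perturbation if and only if an explicit function of the four parameters tends to zero. For fixed $J$, this gives the sharp condition $\sigma\gg\delta^{3/4}$ when $\varepsilon$ is arbitrary in the range, and $\varepsilon\ll\sigma^{8/3}$ when $\delta$ is. In every dimension, we give an example where the bias and the time-averaged variance of the gradient estimate both vanish, yet the invariant distribution becomes uniform, whatever the smooth part of the potential.

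## 1 Introduction

In this paper, we study a derivative-free method for sampling from $\mu_0\propto e^{-\Phi_0}$ on $\mathbf T^d=\mathbf R^d/\mathbf Z^d$, when one can only evaluate the rough potential
$$\Phi(\theta)=\Phi_0(\theta)+\phi(\theta/\delta).\tag{1.1}$$
Here $\Phi_0$ and $\phi$ are smooth and periodic, $\phi$ has mean zero, and $1/\delta$ is a large integer.

Such potentials model likelihoods polluted by numerical noise [3]. The oscillations slow down the overdamped Langevin dynamics [4], and a main reason for using finite differences of size $\sigma\gg\delta$ is to step over them [5]. For the multiscale sampler of Pavliotis, Stuart and Vaes [9], this idea was justified by Della Noce and Vaes [1, Corollary 3.7] in an iterated limit.

In practice all the parameters are finite at once. One would expect it to be enough that the gradient estimate has small bias, and small variance after averaging in time. This is true if the directions are redrawn independently at each step. We show that it is false for the multiscale sampler, and we identify the missing condition.

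**Comparison with other results from the literature.**

- Dunbar, Duncan, Stuart and Wolfram [3] showed, by formal multiscale expansions, that the mean-field ensemble Kalman sampler averages out periodic noise. The closest rigorous result is that of [1], recalled in Section 2.2. In both works the smoothing scale does not shrink with $\delta$.
- Directed transport by unbiased fluctuating forces is the classical ratchet effect [10], and hidden symmetries are known to cancel it in some models [11]. Its description through a cell problem is found in [7], and homogenization with time-dependent random coefficients is treated in [6]. Our use of correctors comes from this literature [8]. The difficulty here is that the force also oscillates rapidly in the Ornstein–Uhlenbeck variable, and that the estimates must be uniform in four parameters.
- With independent directions, the discrete scheme is the zeroth-order Langevin Monte Carlo method of [12]. It is suggested in [9, Section 2.2] that correlated directions might help on rugged landscapes, and their usefulness is left open in [1, Section 2.3].

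**Our contributions.** The results concern the parameter range stated in the abstract.

- We prove a strong error estimate, uniform in $(\delta,\sigma,\varepsilon,J)$, between the sampler and a Langevin dynamics with an explicit additional force. This force can be of order $\delta^3/(J^2\sigma^4)$ at two resonances: $\varepsilon\asymp\sigma^2$ and, if $d\ge2$, $\varepsilon\asymp\delta^2$.
- For $d\ge2$, we give a necessary and sufficient condition for the sampler to ignore all perturbations. The exponents $3/4$ and $8/3$ follow.
- We construct an example in which the invariant distribution loses all information about $\Phi_0$. In this example, for small enough time steps, independent directions succeed and correlated directions fail.

**Plan of the paper.** Section 2 describes the method and Section 3 states the results. They are proved in Sections 4 and 5, with the help of two appendices. Section 6 lists what remains open.

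## 2 The numerical method

### 2.1 Description of the method

We consider the dynamics [1, (2.2)]:
$$\begin{aligned}
d\theta_t&=-\frac1{J\sigma}\sum_{j=1}^J\big(\Phi(\theta_t+\sigma\xi^j_t)-\Phi(\theta_t)\big)\xi^j_t\,dt+\sqrt2\,dW_t,\\
d\xi^j_t&=-\frac1\varepsilon\,\xi^j_t\,dt+\sqrt{\frac2\varepsilon}\,dW^j_t,\qquad j=1,\dots,J.
\end{aligned}\tag{DFOL}$$
The Brownian motions are independent of each other and of the initial condition. The process $\Xi_t=(\xi^1_t,\dots,\xi^J_t)$ is stationary, with law $\gamma=\mathcal N(0,\mathrm I_{dJ})$. Unless stated otherwise, $\theta_0$ is independent of $\Xi_0$. Paths are lifted to $\mathbf R^d$ when we subtract them. By [1, Lemma 3.1], (DFOL) has a unique invariant distribution on $\mathbf T^d\times\mathbf R^{dJ}$. We write $\mu_\theta$ for its first marginal.

Let $\Phi_{0,\sigma}=\Phi_0\star\mathcal N(0,\sigma^2\mathrm I_d)$. For $v\in\mathbf R^d$, we define the tilted Langevin dynamics
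$$d\vartheta^{v,\sigma}_t=\big(v-\nabla\Phi_{0,\sigma}(\vartheta^{v,\sigma}_t)\big)dt+\sqrt2\,dW_t,\qquad\vartheta^{v,\sigma}_0=\theta_0.$$
The process that one wishes to approximate is $\vartheta=\vartheta^{0,0}$. By Grönwall's lemma,
$$\sup_{t\le T}|\vartheta^{v,\sigma}_t-\vartheta^{v',0}_t|\le C_T\big(|v-v'|+\sigma^2\big).\tag{2.1}$$

### 2.2 Summary of previous results

Corollary 3.7 of [1] states that, for fixed $\sigma$,
$$\lim_{\delta\to0}\ \lim_{\varepsilon/J\to0}\ \mathbf E\sup_{t\le T}|\theta_t-\vartheta^{0,\sigma}_t|^p=0.\tag{2.2}$$
Its proof combines two estimates. The smoothed oscillation contributes a drift of size at most $C\delta^{-1}e^{-c\sigma^2/\delta^2}$. The averaging error is at most $C\sqrt{\varepsilon/J}$, with a constant that depends on derivatives of $\Phi$, and hence on $\delta$.

### 2.3 The range of parameters

We call the parameters *admissible* if $1/\delta\in\{2,3,\dots\}$, $\varepsilon,\sigma\in(0,1]$, and
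$$\sigma\ge3\delta\sqrt{\log(1/\delta)},\qquad\varepsilon\le J\sigma^2.\tag{2.3}$$
The first condition makes the smoothed oscillation negligible. The second controls the variance: at a frozen position, the drift averaged over a unit time interval has variance $O(\varepsilon/(J\sigma^2))$, by Lemma A.1. The range contains the choice $\varepsilon=\sqrt J\sigma^2$, which balances the bound $\sigma^2+\varepsilon/\sqrt J$ of [1, Theorem 3.10].

A *refinement* is a sequence of admissible parameters with $\sigma\to0$. Along a refinement, $\delta$, $\delta/\sigma$ and $\varepsilon/J$ also tend to zero. We say that the sampler *ignores* $\phi$ along a refinement if $\mathbf E\sup_{t\le T}|\theta_t-\vartheta_t|^p\to0$ for all $p$ and $T$.

### 2.4 Notation

We set
$$\lambda=\frac\delta\sigma,\quad r=\frac1\lambda,\quad\eta=\frac\lambda{\sqrt J},\quad D=\frac{\sigma^2}\varepsilon,\quad\nu=\frac{\delta^2}\varepsilon=\lambda^2D,\quad\kappa=\frac1{1+\nu}.$$
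Admissibility gives
$$\delta\le\lambda\le1,\qquad e^{-r^2/4}\le\delta^2,\qquad D\ge1/J.$$
Constants in $\lesssim$ and $O(\cdot)$ may depend on $d,\Phi_0,\phi,p,T$, but not on $\delta,\sigma,\varepsilon,J$ or the time step. The norm of $L^p(\Omega)$ or $L^p(\gamma)$ is $\|\cdot\|_p$.

Let $\mathcal L=\Delta_\Xi-\Xi\cdot\nabla_\Xi$, $P_s=e^{s\mathcal L}$, and $\Pi g=\int g\,d\gamma$. With $\Lambda=2\pi\mathbf Z^d$, we write $\phi(x)=\sum_{k\in\Lambda\setminus0}\phi_ke^{ik\cdot x}$. Negative powers of $\Delta$ act on mean-zero functions on the torus.

## 3 Main results

### 3.1 Strong convergence to a tilted dynamics

The size of the ratchet effect is measured by $\mathcal R=\mathcal R_1+\mathcal R_2$, where
$$\mathcal R_1=\frac{\delta^3}{J^2\sigma^4}\,\frac{D}{(1+D)^3},\qquad\mathcal R_2=\frac{\delta^3}{J^2\sigma^4}\,\frac{\nu}{(1+\nu)^4}.$$
The force is
$$v=\mathcal R_1\,A(\phi)+\mathcal R_2\,B_\nu(\phi),\tag{3.1}$$
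where, with $w=\phi\,\nabla(\nu-\Delta)^{-1}\phi$,
$$\begin{aligned}A(\phi)&=-2\int_{\mathbf T^d}\phi\;(\nabla^2\Delta^{-2}\phi)\,\nabla(-\Delta)^{-1}\phi,\\ B_\nu(\phi)&=2(1+\nu)^4\int_{\mathbf T^d}w\;(-\Delta)^{-1}(2\nu-\Delta)^{-1}\operatorname{div}w.\end{aligned}$$

**Theorem 3.1 (Uniform strong estimate).** Let $d\ge1$, $p\ge2$ and $T>0$. For all admissible parameters,
$$\Big\|\sup_{t\le T}|\theta_t-\vartheta^{v,\sigma}_t|\Big\|_p\lesssim\sqrt{\frac\varepsilon J}+\frac\delta{\sigma\sqrt J}+\delta+\Big(\frac\delta\sigma\Big)^{2/3}\mathcal R.$$

*Proof.* See Section 4.3.

For fixed $\sigma\le1$, this shows that the two limits in (2.2) can be taken jointly in any manner. The next lemma shows that $\mathcal R$ is the true size of the force when $d\ge2$.

**Lemma 3.2.** For every smooth mean-zero $\phi$, $\sup_{\nu>0}|B_\nu(\phi)|<\infty$, so that $|v|\lesssim\mathcal R$. Moreover:

(a) For $d\ge1$ and $\phi^A(x)=\sum_{m=1}^d\pi^{-m}(\cos2\pi x_m+\sin4\pi x_m)$,
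$$A=-\frac3{64\pi^3}\big(\pi^{-3},\pi^{-6},\dots,\pi^{-3d}\big),\qquad B_\nu=0.$$

(b) For $d\ge2$ and $\phi^B(x)=\cos(2\pi x_1+\frac\pi4)+\cos(2\pi x_1)\cos(2\pi x_2)$,
$$A=0,\qquad B_\nu=\frac{\pi^3(1+\nu)^4}{(\nu+4\pi^2)(\nu+8\pi^2)^2(2\nu+4\pi^2)}\,e_1.$$

Thus $|v|\asymp\mathcal R_1$ for $\phi^A$, and $|v|\asymp\mathcal R_2$ for $\phi^B$.

*Proof.* See Appendix B.

### 3.2 Invariant distribution and sharp conditions for convergence

**Theorem 3.3 (Possible limits).** Let $d\ge1$ and consider a refinement.

(a) Suppose that $\mathcal R$ is bounded and $v\to v_*$. Then $\|\sup_{t\le T}|\theta_t-\vartheta^{v_*,0}_t|\|_p\to0$, and $\mu_\theta$ converges weakly to the invariant distribution of $\vartheta^{v_*,0}$.

(b) Suppose that $|v|\to\infty$, $\mathcal R=O(|v|)$ and $v/|v|\to u$. Then $\theta_{s/|v|}-\theta_0\to su$ in $L^p$ for every $s>0$, and every weak limit point of $\mu_\theta$ is invariant under translations along $u$.

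**Theorem 3.4 (Necessary and sufficient condition).** Let $d\ge2$. Along a refinement, the sampler ignores every smooth mean-zero $\phi$ if and only if
$$\mathcal R=\frac{\delta^3\varepsilon^2}{J^2\sigma^2(\varepsilon+\sigma^2)^3}+\frac{\delta^5\varepsilon^3}{J^2\sigma^4(\varepsilon+\delta^2)^4}\longrightarrow0.$$
If $\Phi_0$ is not constant along any direction, this condition is also equivalent to the weak convergence $\mu_\theta\to\mu_0$ for every $\phi$. When the condition fails, $\phi^A$ or $\phi^B$ is a counterexample.

**Corollary 3.5 (Critical exponents).**

(a) Let $d\ge1$, and take a sequence $(\delta,\sigma,J)$ with $\sigma\to0$ that satisfies the first condition in (2.3). The sampler ignores every $\phi$ for every admissible choice of $\varepsilon$ if and only if $\sqrt J\,\sigma/\delta^{3/4}\to\infty$. This condition is already necessary for the single choice $\varepsilon=\sigma^2$.

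(b) Let $d\ge2$, fix $J$, and take a sequence $(\sigma,\varepsilon)$ with $\sigma\to0$ and $\varepsilon\le J\sigma^2$. The sampler ignores every $\phi$ for every admissible choice of $\delta$ if and only if $\varepsilon/\sigma^{8/3}\to0$.

Part (b) is the relevant rule when the length scale of the noise is unknown.

**Example 3.6 (Complete loss of the target).** Let $d\ge1$, $\phi=\phi^A$, and
$$\delta=N^{-7},\qquad\sigma=N^{-6},\qquad\varepsilon=N^{-12},\qquad J=N,\qquad N\to\infty.$$
The mean of the drift converges uniformly to $-\nabla\Phi_0$, and $\varepsilon/(J\sigma^2)\to0$. Nevertheless, for every $\Phi_0$, the measure $\mu_\theta$ converges weakly to the uniform distribution on $\mathbf T^d$.

The measure proportional to $e^{-\Phi}$ converges weakly to $\mu_0$. So for nonconstant $\Phi_0$ the sampler in this example misses both the rough and the smooth target. The four statements of this subsection are proved in Section 4.4.

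### 3.3 Discrete time

Let $\hat\theta_n$ be the Euler–Maruyama iterates, with step $h\le1$, for the first equation of (DFOL). In the *correlated* scheme, studied in [1], step $n$ uses the directions $\Xi_{nh}$. In the *independent* scheme it uses a fresh sample from $\gamma$. Set $\mathcal E=\max_{nh\le T}|\hat\theta_n-\vartheta_{nh}|$.

**Proposition 3.7.** Under the first condition in (2.3), the independent scheme satisfies
$$\|\mathcal E\|_p\lesssim\sqrt{h/(J\sigma^2)}+\delta+\sigma^2+\sqrt h.$$
In Example 3.6, there are steps $h_N$ for which $\mathcal E\to0$ in $L^p$ for the independent scheme, while $\mathcal E$ does not tend to zero in probability for the correlated scheme.

*Proof.* See Section 5.

## 4 Proofs of the main results (continuous-time)

**Comments on the proof strategy.** In the variable $x=\theta/\delta$, and on the time scale $\delta^2$, the oscillating drift is a perturbation of size $\lambda$ of the generator $\Delta_x+\nu\mathcal L$. We expand the cell problem to fifth order in $\lambda$. The second-order velocity vanishes exactly. The third-order one gains a factor $\lambda$ from an approximate parity, so that it is comparable to the fourth-order one. These two terms give (3.1).

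### 4.1 Correctors

Let $F(\theta,\Xi)$ be the drift in (DFOL) with $\Phi_0$ in place of $\Phi$. With $H=\frac1J\sum_j|\xi^j|^2$, the mean value theorem and Gaussian integration by parts give
$$|F|+|\nabla_\theta F|\le C_0H,\qquad\Pi F=-\nabla\Phi_{0,\sigma}.\tag{4.1}$$
For $k\in\Lambda\setminus0$, set
$$\beta_k(\Xi)=\frac1J\sum_{j=1}^J\xi^j\big(1-e^{irk\cdot\xi^j}\big),\qquad\tilde\beta_k=\beta_k-\Pi\beta_k.$$
We have $|\Pi\beta_k|=r|k|e^{-r^2|k|^2/2}\le\delta^2$. The drift of $\theta$ is therefore
$$F(\theta,\Xi)+b_0(x)+\frac1\sigma b(x,\Xi),\qquad b=\sum_k\phi_k\tilde\beta_ke^{ik\cdot x},\qquad|b_0|\lesssim\delta.\tag{4.2}$$

Consider smooth functions $g(x,\Xi)$ whose derivatives all grow at most polynomially in $\Xi$. Put $\bar g(\Xi)=\int_{\mathbf T^d}g\,dx$ and
$$\mathcal Sg=\int_0^\infty e^{s\Delta_x}P_{\nu s}(g-\bar g)\,ds.$$
By Mehler's formula and the decay of the heat semigroup, $\mathcal Sg$ lies in the same class, and $-(\Delta_x+\nu\mathcal L)\mathcal Sg=g-\bar g$. Define
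$$g_1=b,\qquad\chi_n=\mathcal Sg_n,\qquad g_{n+1}=(b\cdot\nabla_x)\chi_n,\qquad V_n=\Pi\bar g_n.$$
Since $\bar g_1=0$, the function $\chi=\sum_{n=1}^5\lambda^n\chi_n$ satisfies
$$\lambda b+(\Delta_x+\nu\mathcal L+\lambda b\cdot\nabla_x)\chi=\sum_{n=2}^5\lambda^n\bar g_n+\lambda^6g_6.\tag{4.3}$$

For $g=\sum_q\hat g(q,\Xi)e^{iq\cdot x}$, we write $g\preceq\alpha$ if
$$\sum_{q\in\Lambda}(1+|q|)^m\|\hat g(q,\cdot)\|_p\le C_{m,p}\,\alpha\qquad\text{for all }m\ge0,\ p\ge2.$$
This bounds the $L^p(\gamma)$ norm of $\sup_x|\nabla_x^mg|$. It can thus be used at $(x_t,\Xi_t)$, whatever the dependence between the two variables.

**Lemma 4.1.** For $1\le n\le5$, we have $g_n,\chi_n\preceq J^{-n/2}$ and
$$\sqrt\nu\,\big\|\sup_x|\nabla_\Xi\chi_n|\big\|_p\lesssim J^{-n/2}.$$
Moreover, $|V_5|\lesssim\kappa^3J^{-5/2}$ and $g_6\preceq\kappa^3J^{-3}$.

*Proof.* The Marcinkiewicz–Zygmund inequality gives $b\preceq J^{-1/2}$. If $g\preceq\alpha$, then Hölder's inequality and (A.1) give
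$$(b\cdot\nabla_x)g\preceq J^{-1/2}\alpha,\qquad\mathcal Sg\preceq\alpha,\qquad(1-\Pi)\mathcal Sg\preceq\kappa\alpha.$$
We claim that
$$\chi_n\preceq J^{-n/2}\kappa^{\lceil n/2\rceil},\qquad(1-\Pi)\chi_n\preceq J^{-n/2}\kappa^{\lceil(n+1)/2\rceil}.$$
This holds for $n=1$, because $\Pi b=0$ and $\Pi$ commutes with $\mathcal S$. The first bound at rank $n$ gives the second at rank $n+1$. Since $\Pi b=0$,
$$\Pi g_{n+1}=\Pi\big[(b\cdot\nabla_x)(1-\Pi)\chi_n\big]\preceq J^{-(n+1)/2}\kappa^{\lceil(n+1)/2\rceil}.$$
This bounds $\Pi\chi_{n+1}$ and closes the induction. The estimates on $g_n$, $V_5$ and $g_6$ follow.

Finally, (A.2) applied to each Fourier mode gives
$$\sqrt\nu\,\|\nabla_\Xi\hat\chi_n(q,\cdot)\|_p\le\|\hat g_n(q,\cdot)\|_p\int_0^\infty e^{-s}(2s)^{-1/2}ds,$$
and we sum over $q$. ∎

### 4.2 The effective velocity

**Lemma 4.2.** We have $V_2=0$, $V_5=O(\lambda J^{-3})$, and
$$\begin{aligned}V_3&=\frac{\lambda D}{J^2(1+D)^3}\big(A(\phi)+O(\lambda^2)\big)+O(\delta^2),\\ V_4&=\frac{\nu B_\nu(\phi)}{J^2(1+\nu)^4}+O\Big(\frac{\lambda^2}{J^3(1+D)^3}+\delta^2\Big).\end{aligned}$$

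*Proof.* **Step 0. Fourier representation.** For $\mathbf k=(k_1,\dots,k_n)\in(\Lambda\setminus0)^n$, let
$$q_m=k_1+\dots+k_m,\qquad a_m=|q_m|^2,\qquad\phi_{\mathbf k}=\phi_{k_1}\cdots\phi_{k_n}.$$
Let $\mathcal K_n$ be the set of tuples with $q_n=0$ and $q_1,\dots,q_{n-1}\ne0$. Unfolding the recursion gives $V_n=\sum_{\mathbf k\in\mathcal K_n}\phi_{\mathbf k}K_n(\mathbf k)$, where
$$K_n(\mathbf k)=\int_{(0,\infty)^{n-1}}e^{-a\cdot s}\;\mathbf E\Big[\tilde\beta_{k_1}(\Xi^{(1)})\prod_{m=1}^{n-1}iq_m\cdot\tilde\beta_{k_{m+1}}(\Xi^{(m+1)})\Big]ds.$$
Here $(\Xi^{(m)})$ is the stationary chain with transitions $P_{\nu s_m}$. Below, constants may grow polynomially in $|\mathbf k|$, which is harmless because $\phi$ is smooth.

We use two symmetries.

- *Reflection.* Since $\tilde\beta_{-k}(-\Xi)=-\tilde\beta_k(\Xi)$, we have $K_n(-\mathbf k)=-K_n(\mathbf k)$. Call $\mathbf k$ *paired* if its entries split into pairs $\{k,-k\}$. Then $\phi_{-\mathbf k}=\phi_{\mathbf k}$, so the paired tuples contribute zero in total. In particular, $V_2=0$.
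- *Reversal.* Reversing the order of the entries preserves $\mathcal K_n$, $\phi_{\mathbf k}$ and the property of being paired. It sends $q_m$ to $-q_{n-m}$.

**Step 1. Reduction to two terms.** Let $n=3$, or let $n=4$ with $\mathbf k$ unpaired. Then no nonempty proper subfamily of $\mathbf k$ has sum zero.

Replacing $\tilde\beta$ by $\beta$ changes $K_n$ by $O(\delta^2)$. We then expand the product. This gives an average over the indices $j_1,\dots,j_n$ of the directions, and a signed sum over the set $I$ of factors in which the exponential is selected. Componentwise, each expectation factorizes over the distinct directions.

By Lemma A.2(a), a term is $O(\delta^2)$ unless the selected frequencies of each direction sum to zero. This leaves the case $I=\emptyset$, and the case where $I$ is everything and $j_1=\dots=j_n$. Hence
$$K_n=K_n^0+(-1)^ni^{n-1}J^{1-n}\int e^{-a\cdot s}M_n(s)\,ds+O(\delta^2).\tag{4.4}$$
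Here $M_n$ is defined in Lemma A.3, and $K_n^0$ is the kernel with every $\tilde\beta_k$ replaced by the Gaussian vector $\frac1J\sum_j\xi^j$.

**Step 2. Third order.** Odd Gaussian moments vanish, so $K_3^0=0$. Integrating the expansion of Lemma A.3 gives
$$K_3=\frac{\lambda D}{J^2(1+D)^3}\Big(\frac{2i\,(q_1\cdot q_2)q_2}{a_1a_2^2}-\frac{i(q_1+q_2)}{a_1a_2}+O(\lambda^2)\Big)+O(\delta^2).$$
The second fraction is odd under reversal, so it sums to zero. Since $q_1=k_1$ and $q_2=-k_3$, the first sums to
$$2i\sum_{\mathcal K_3}\phi_{\mathbf k}\frac{(k_1\cdot k_3)k_3}{|k_1|^2|k_3|^4}=A(\phi).$$

**Step 3. Fourth order.** By Lemma A.3,
$$\int e^{-a\cdot s}M_4\,ds=\frac1{(1+D)^3}\Big(\frac U{a_1a_2a_3}+O(\lambda^2)\Big)+O(\delta^2).$$
The term $U/(a_1a_2a_3)$ is odd under reversal and sums to zero. Next, Wick's formula gives
$$K_4^0=\frac{i^3}{J^2(a_1+\nu)(a_3+\nu)}\Big(\frac{q_1(q_2\cdot q_3)}{a_2}+\frac{q_2(q_1\cdot q_3)+q_3(q_1\cdot q_2)}{a_2+2\nu}\Big).$$
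This kernel is odd under reflection, so we may sum it over all of $\mathcal K_4$, paired tuples included. By reversal, the term $q_2(q_1\cdot q_3)$ drops out, and $q_3(q_1\cdot q_2)$ may be replaced by $-q_1(q_2\cdot q_3)$. Thus
$$J^2\sum_{\mathcal K_4}\phi_{\mathbf k}K^0_4=\sum_{\mathcal K_4}\phi_{\mathbf k}\,\frac{iq_1}{a_1+\nu}\;\frac{2\nu}{a_2(a_2+2\nu)}\;\frac{iq_2\cdot iq_3}{a_3+\nu}.\tag{4.5}$$
Fix $q_2=q$. The sum over $k_1+k_2=q$ gives the Fourier coefficient of $w$ at $q$. Since $q_3=-k_4$, the sum over $k_3+k_4=-q$ gives that of $\operatorname{div}w$ at $-q$. Hence (4.5) equals $\nu(1+\nu)^{-4}B_\nu(\phi)$.

**Step 4. Fifth order.** We keep the centered factors and expand in $j_1,\dots,j_5$. A term vanishes if some index appears exactly once, so only $O(J^2)$ of the $J^5$ terms remain. In each of them, some index appears an odd number of times. Its factor is $O(\lambda+\delta^2)=O(\lambda)$, by Lemma A.2(b). Hence $V_5=O(\lambda J^{-3})$. ∎

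**Corollary 4.3.** We have
$$\Big|\frac1\delta\sum_{n=2}^5\lambda^nV_n-v\Big|+\frac{\lambda^6\kappa^3}{\delta J^3}\lesssim\delta+\lambda^{2/3}\mathcal R.$$

*Proof.* Write $\mathcal R=\lambda^4\omega/(\delta J^2)$, where $\omega=D(1+D)^{-3}+\nu(1+\nu)^{-4}$. There are three cases.

- If $\nu\ge1$, then $\omega\ge\kappa^3/2$.
- If $\nu\le1\le D$, then $\omega\gtrsim D^{-2}+\lambda^2D\ge\lambda^{4/3}$.
- If $D\le1$, then $\omega\ge D/8\ge1/(8J)$.

In all cases $\omega\gtrsim\kappa^3\lambda^{4/3}/J$, which bounds the second term on the left.

By Lemma 4.2 and $1/J\le D$, the terms with $n\le4$ add up to $v+O(\lambda^2\mathcal R_1+\delta)$. For $n=5$ and $\nu\ge1$, Lemma 4.1 gives $\lambda^5|V_5|/\delta\lesssim\lambda\mathcal R$. For $\nu\le1$, we have $\kappa\ge1/2$, and Lemma 4.2 gives $\lambda^5|V_5|/\delta\lesssim\lambda^6\kappa^3/(\delta J^3)$. ∎

### 4.3 Strong convergence

Let $x_t=\theta_t/\delta$ and $Z_t=\int_0^t(b_0+\sigma^{-1}b)(x_u,\Xi_u)\,du-tv$, so that
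$$\theta_t=\theta_0+tv+\int_0^tF(\theta_u,\Xi_u)\,du+\sqrt2\,W_t+Z_t.\tag{4.6}$$

**Proposition 4.4.** For any initial condition with $\Xi_0\sim\gamma$, not necessarily independent of $\theta_0$, and for all $0\le s\le t$,
$$\|Z_t-Z_s\|_p\lesssim\eta\sqrt{t-s}+\big(\eta+\delta+\lambda^{2/3}\mathcal R\big)(t-s).$$

*Proof.* If $t-s\le\delta^2$, the claim follows from $\sigma^{-1}b\preceq\eta/\delta$, $|v|\lesssim\eta^4/\delta$ and $|b_0|\lesssim\delta$. Assume now that $t-s\ge\delta^2$. Itô's formula and (4.3) give
$$\begin{aligned}
\int_s^t\frac b\sigma\,du={}&\frac1\delta\sum_{n=2}^5\lambda^n\int_s^t\bar g_n\,du+\frac{\lambda^6}\delta\int_s^tg_6\,du-\delta\big[\chi(x_u,\Xi_u)\big]_s^t\\
&+\int_s^t\big((F+b_0)\cdot\nabla_x\big)\chi\,du+\sqrt2\int_s^t\nabla_x\chi\,dW_u+\sqrt{2\nu}\sum_j\int_s^t\nabla_{\xi^j}\chi\,dW^j_u.
\end{aligned}$$
By Lemma 4.1, $\chi\preceq\eta$. We bound the terms in $L^p$.

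- The boundary term is $O(\delta\eta)=O(\eta\sqrt{t-s})$.
- The integral involving $F+b_0$ is $O(\eta(t-s))$, by (4.1) and Hölder's inequality.
- The stochastic integrals are $O(\eta\sqrt{t-s})$, by Lemma 4.1 and the Burkholder–Davis–Gundy inequality.
- By Lemma A.1, replacing $\bar g_n$ by $V_n$ costs $O(\delta^{-1}\eta^n\sqrt{\varepsilon(t-s)})$. This is $O(\eta\sqrt{t-s})$, because $n\ge2$ and $\eta\sqrt\varepsilon/\delta=\sqrt{\varepsilon/(J\sigma^2)}\le1$.

Corollary 4.3 and the bound on $g_6$ handle what remains. ∎

*Proof of Theorem 3.1.* We may assume that $p\ge4$ is even. Set
$$Y_t=\int_0^t\big(F(\vartheta^{v,\sigma}_u,\Xi_u)+\nabla\Phi_{0,\sigma}(\vartheta^{v,\sigma}_u)\big)du.$$
The path $\vartheta^{v,\sigma}$ is independent of $\Xi$. Conditionally on this path, the integrand is a centered function of $\Xi_u$ whose $L^{2p}$ norm is $O(J^{-1/2})$. Lemma A.1 gives $\|Y_t-Y_s\|_{2p}\lesssim\sqrt{\varepsilon(t-s)/J}$. By Proposition 4.4 and Kolmogorov's continuity criterion,
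$$\Big\|\sup_{t\le T}|Y_t|+\sup_{t\le T}|Z_t|\Big\|_{2p}\lesssim\sqrt{\varepsilon/J}+\eta+\delta+\lambda^{2/3}\mathcal R.$$
By (4.1), (4.6) and Grönwall's lemma,
$$\sup_{t\le T}|\theta_t-\vartheta^{v,\sigma}_t|\le\sup_{t\le T}|Y_t+Z_t|\;\exp\Big(C_0\int_0^TH_u\,du\Big).\tag{4.7}$$

Let $\omega_m$ be the eigenvalues of the covariance kernel $e^{-|t-s|/\varepsilon}$ on $L^2(0,T)$. They satisfy $\omega_m\le2\varepsilon$ and $\sum\omega_m=T$. With $K=2pC_0$, and provided that $8K\varepsilon\le J$,
$$\mathbf E\exp\Big(K\int_0^TH_u\,du\Big)=\prod_m\Big(1-\frac{2K\omega_m}J\Big)^{-dJ/2}\le e^{2KdT}.$$
The Cauchy–Schwarz inequality then concludes the proof. If $8K\varepsilon>J$, we have $1\lesssim\sqrt{\varepsilon/J}$, and it suffices to use $|\theta_t-\vartheta_t^{v,\sigma}|\le|Z_t|+C\int_0^T(1+H_u)\,du$. ∎

### 4.4 Invariant distribution and sharpness

*Proof of Theorem 3.3.* (a) Pathwise convergence follows from Theorem 3.1 and (2.1).

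For the second claim, start (DFOL) from its invariant distribution. The proof of Theorem 3.1 used the independence of $\theta_0$ and $\Xi_0$ only to bound $Y$. Let $Y^z$ be this process when $\vartheta^{v,\sigma}$ starts from a deterministic point $z$. Pathwise,
$$\sup_{t\le T}|Y^z_t-Y^{z'}_t|\lesssim|z-z'|\int_0^T(1+H_u)\,du.$$
Using a grid of mesh $\varrho$ on the torus, we get
$$\Big\|\sup_z\sup_{t\le T}|Y^z_t|\Big\|_{2p}\lesssim\varrho+\varrho^{-d}\sqrt{\varepsilon/J}.$$
Since $\varrho$ is arbitrary, the left-hand side tends to zero. By (4.7) and (2.1), $\mathbf E|\theta_t-\vartheta^{v_*,0}_t|\to0$ for the stationary start too.

Let $P^*_t$ be the Feller semigroup of $\vartheta^{v_*,0}$. We have shown that $\mu_\theta(f)-\mu_\theta(P_t^*f)\to0$ for every continuous $f$. Every limit point of $\mu_\theta$ is therefore invariant for $P^*_t$, and an elliptic diffusion on the torus has only one invariant distribution.

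(b) By (4.6) and Proposition 4.4,
$$\|\theta_t-\theta_0-tv\|_p\lesssim\sqrt t+(1+\lambda^{2/3}\mathcal R)\,t.$$
This tends to zero for $t=s/|v|$. The estimate also holds for the stationary start, in which case $\theta_t$ and $\theta_0$ both have law $\mu_\theta$. Hence every limit point is invariant under translation by $su$. ∎

*Proof of Theorem 3.4.* If $\mathcal R\to0$, then $v\to0$ by Lemma 3.2, and Theorem 3.3(a) applies.

Otherwise, pass to a subsequence along which $\mathcal R$ is bounded below and a fixed one of $\mathcal R_1,\mathcal R_2$ is at least $\mathcal R/2$. Choose $\phi^A$ or $\phi^B$ accordingly, so that $|v|\asymp\mathcal R$. Along a further subsequence, one of two cases occurs.

- Theorem 3.3(a) applies with $v_*\ne0$. The paths $\vartheta^{v_*,0}$ and $\vartheta$ separate, since their difference is $tv_*+O(t^2)$. Moreover, $\mu_0$ is invariant for $\vartheta^{v_*,0}$ only if $v_*\cdot\nabla\Phi_0\equiv0$.
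- Theorem 3.3(b) applies. At time $t=1/(4|v|)$ we have $\theta_t-\vartheta_t\to u/4$. Moreover, $\mu_0$ is invariant under translations along $u$ only if $u\cdot\nabla\Phi_0\equiv0$.

In both cases the sampler does not ignore $\phi$. Under the assumption on $\Phi_0$, we also have $\mu_\theta\not\to\mu_0$. ∎

This proof uses $d\ge2$ only when $\phi^B$ is needed.

*Proof of Corollary 3.5.* (a) We always have $\mathcal R\le\delta^3/(J^2\sigma^4)$, which gives sufficiency. For $\varepsilon=\sigma^2$, we have $\mathcal R_1=\delta^3/(8J^2\sigma^4)\asymp\mathcal R$, so the preceding argument applies with $\phi^A$.

(b) Sufficiency follows from
$$\mathcal R_2=\frac{\varepsilon^{3/2}}{J^2\sigma^4}\frac{\nu^{5/2}}{(1+\nu)^4}\le\frac{\varepsilon^{3/2}}{\sigma^4},\qquad\mathcal R_1\le\frac{\varepsilon^2}{J^2\sigma^5}\le\frac{\varepsilon^{3/2}}{\sigma^4}.$$
For necessity, choose $\delta\sim\min(\sqrt\varepsilon,\sigma^{9/8})$, which is admissible for small $\sigma$. If $\sqrt\varepsilon\le\sigma^{9/8}$, then $\mathcal R_2\asymp\varepsilon^{3/2}/(J^2\sigma^4)$. Otherwise $\mathcal R_2\asymp\delta^5/(J^2\sigma^4\varepsilon)\gtrsim J^{-3}\sigma^{-3/8}$. So $\mathcal R\to0$ forces $\varepsilon/\sigma^{8/3}\to0$, and we apply Theorem 3.4. ∎

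*Proof for Example 3.6.* The parameters are admissible for large $N$. By (4.1) and (4.2), the mean drift is $-\nabla\Phi_0+O(\sigma^2+\delta)$. We have $\mathcal R\asymp\mathcal R_1=N/8$, so Theorem 3.3(b) applies with $u$ proportional to $(\pi^{-3},\dots,\pi^{-3d})$.

Since $\pi$ is transcendental, $k\cdot u\ne0$ for all $k\in\Lambda\setminus0$. A measure invariant along $u$ therefore has no nonconstant Fourier mode, and so it is uniform. ∎

## 5 Proofs of the main results (discrete-time)

*Proof of Proposition 3.7.* Consider the independent scheme and condition on the past. By (4.1) and (4.2), the drift at step $n$ has mean $-\nabla\Phi_0(\hat\theta_n)+O(\sigma^2+\delta)$. Its centered part has conditional $L^p$ norm $O(1/(\sigma\sqrt J))$.

The centered parts, multiplied by $h$ and summed, form a martingale. By Burkholder's inequality, its maximum over $nh\le T$ is $O(\sqrt{h/(J\sigma^2)})$ in $L^p$. Replacing $\int\nabla\Phi_0(\vartheta_s)\,ds$ by its Riemann sums costs $O(\sqrt h)$. The discrete Grönwall lemma gives the stated bound.

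Now fix $N$ in Example 3.6. The process $\theta-\sqrt2W$ solves a random ordinary differential equation whose right-hand side is continuous in time, and periodic and Lipschitz in space. The correlated scheme is the explicit Euler method for this equation. Hence $\mathcal E\to\sup_{t\le T}|\theta_t-\vartheta_t|$ almost surely as $h\to0$.

Choose $h_N\le\varepsilon$ such that these two quantities differ by more than $1/N$ with probability at most $1/N$. By Theorem 3.3(b), the second does not tend to zero in probability, so neither does $\mathcal E$. For the independent scheme, $h_N/(J\sigma^2)\le1/N$, and the bound above tends to zero. ∎

## 6 Conclusions and perspectives

In the range (2.3) and for $d\ge2$, the robustness result of [1] extends to joint limits exactly when $\mathcal R\to0$. Beyond that, the correlation of the directions produces a force that the bias and variance of the gradient estimate do not reveal. The following questions are not settled here.

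- For $\varepsilon>J\sigma^2$, our bound on the fluctuations of $\bar g_n(\Xi_t)$ need not be small, and they may add a spurious diffusion.
- For $d=1$, we obtain the exponent $3/4$, but not an exact criterion for every sequence $\varepsilon$.
- We have not treated composite potentials $\ell\circ G$, and we have not quantified the time step below which the correlated scheme fails.

## Appendix A. Technical auxiliary results

### A.1 The Ornstein–Uhlenbeck semigroup

The operator $P_s-\Pi$ has norm $e^{-s}$ on $L^2(\gamma)$, and norm at most $2$ on $L^1(\gamma)$ and $L^\infty(\gamma)$. By interpolation, for $1<p<\infty$ and in every dimension,
$$\|(P_s-\Pi)g\|_p\le2e^{-c_ps}\|g\|_p.\tag{A.1}$$
We also use the reverse Poincaré inequality for this semigroup [2, Section 4.7]:
$$|\nabla P_sg|^2\le\frac{P_s|g|^2}{e^{2s}-1}\le\frac{P_s|g|^2}{2s}.\tag{A.2}$$

**Lemma A.1.** Let $p$ be even, and let $(g_u)$ be a measurable family of deterministic functions with $\Pi g_u=0$ and $\|g_u\|_p\le1$. Then
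$$\Big\|\int_s^tg_u(\Xi_u)\,du\Big\|_p\lesssim\sqrt{\varepsilon(t-s)}.$$

*Proof.* We work componentwise. The $p$-th moment is $p!$ times the integral, over $s<u_1<\dots<u_p<t$, of
$$\Pi\big(g_{u_1}P_{(u_2-u_1)/\varepsilon}\,g_{u_2}\cdots P_{(u_p-u_{p-1})/\varepsilon}\,g_{u_p}\big).$$
Write each $P$ as $\Pi+(P-\Pi)$. A term vanishes if $\Pi$ is chosen in the first position, in the last position, or in two consecutive positions. Every other term contains at least $p/2$ factors $P-\Pi$.

By Hölder's inequality and (A.1), we can integrate $p/2$ of the gaps at a cost $O(\varepsilon)$ each. The remaining $p/2$ variables cost at most $t-s$ each. ∎

### A.2 Oscillatory Gaussian moments

Let $n\le5$. Let $\zeta_1,\dots,\zeta_n$ be a stationary Gaussian Markov chain with marginals $\mathcal N(0,\mathrm I_d)$ and successive correlations $\rho_m=e^{-\nu s_m}$. Write $\rho_{m,m'}$ for the correlation between $\zeta_m$ and $\zeta_{m'}$, and put $\tau=\nu\sum_ms_m$. For $l_1,\dots,l_n\in\Lambda$, set
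$$q_m=l_1+\dots+l_m,\qquad X=\sum_ml_m\cdot\zeta_m,\qquad Q=\mathbf EX^2,\qquad c_m=\mathbf E[X\zeta_m].$$
The Gaussian shift formula reads
$$M:=\mathbf E\Big[e^{irX}\bigotimes_m\zeta_m\Big]=e^{-r^2Q/2}\,\mathbf E\bigotimes_m(\zeta_m+irc_m).\tag{A.3}$$
Since $|c_m|\le\sqrt Q$, we have $|M|\lesssim e^{-r^2Q/4}$. In particular, $M=O(\delta^2)$ whenever $Q\ge1$.

**Lemma A.2.**

(a) If $q_n\ne0$, then $Q\ge1$, and so $M=O(\delta^2)$.

(b) If $n$ is odd, then $M=O(\lambda)$.

(c) If $q_1,\dots,q_{n-1}\ne0$, then $Q\ge\min(1,\tau)$.

*Proof.* Write $\zeta_m=\rho_m\zeta_{m+1}+\sqrt{1-\rho_m^2}\,z_m$, where $z_1,\dots,z_{n-1},\zeta_n$ are independent standard Gaussian vectors. With $u_1=l_1$ and $u_{m+1}=\rho_mu_m+l_{m+1}$,
$$Q=\sum_{m<n}(1-\rho_m^2)|u_m|^2+|u_n|^2,\qquad q_m-u_m=\sum_{m'<m}(1-\rho_{m'})u_{m'}.$$

Suppose that $Q<1$. By the Cauchy–Schwarz inequality, $|q_n|$ and all the $|q_m-u_m|$ are smaller than $\sqrt5<\pi$. Nonzero elements of $\Lambda$ have length at least $2\pi$. Hence $q_n=0$, which proves (a).

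For the same reason $|u_m|\ge|q_m|/2$, and so $|u_m|^2\ge|q_m|$. Therefore
$$Q\ge\sum_{m<n}(1-\rho_m)|q_m|.\tag{A.4}$$
Under the hypothesis of (c), this is at least $2\pi(1-e^{-\tau})\ge\min(1,\tau)$, which proves (c).

Still assuming $Q<1$, summation by parts gives
$$c_m=\sum_{m'<n}(\rho_{m,m'}-\rho_{m,m'+1})\,q_{m'}.\tag{A.5}$$
The coefficient of $q_{m'}$ has modulus at most $1-\rho_{m'}$, so $|c_m|\le Q$ by (A.4). This bound also holds when $Q\ge1$, because $|c_m|\le\sqrt Q$.

For odd $n$, every nonzero term in the expansion of (A.3) contains a factor $rc_m$, of modulus at most $\lambda r^2Q$. Thus
$$|M|\lesssim\lambda\,r^2Q\,(1+r\sqrt Q)^{n-1}e^{-r^2Q/2}\lesssim\lambda.\qquad∎$$

**Lemma A.3.** Let $(l_1,\dots,l_n)=\mathbf k\in\mathcal K_n$, and set
$$M_n(s)=\mathbf E\Big[e^{irX}\zeta_1\prod_{m<n}q_m\cdot\zeta_{m+1}\Big],\qquad y=D\sum_ms_m.$$
With constants that grow polynomially in $|\mathbf k|$,
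$$\begin{aligned}
M_3&=i\lambda D\,e^{-Da\cdot s}\big(2s_2(q_1\cdot q_2)q_2-s_1a_1q_2-s_2a_2q_1\big)+O(\lambda^3ye^{-y/4}+\delta^2),\\
M_4&=e^{-Da\cdot s}\,U+O(\lambda^2e^{-y/4}+\delta^2),
\end{aligned}$$
where $U=q_1(q_2\cdot q_3)+q_2(q_1\cdot q_3)+q_3(q_1\cdot q_2)$.

*Proof.* Note that $\tau=\lambda^2y$. If $\tau\ge1$, then $Q\ge1$ by Lemma A.2(c), and $y\ge r^2$. Both $M_n$ and the leading terms are then $O(\delta^2)$.

Let $\tau\le1$. We have $\rho_{m,m'}=1+O(\lambda^2y)$. Formula (A.5), which only requires $q_n=0$, gives
$$rc_m=\lambda D\Big(\sum_{m'\ge m}s_{m'}q_{m'}-\sum_{m'<m}s_{m'}q_{m'}\Big)+O(\lambda^3y^2)=O(\lambda y).$$
Since $Q=\sum_mk_m\cdot c_m$, it follows that $r^2Q/2=Da\cdot s+O(\lambda^2y^2)$. Both $r^2Q/2$ and $Da\cdot s$ are at least $y/2$, the former by Lemma A.2(c). Hence
$$e^{-r^2Q/2}=e^{-Da\cdot s}+O(\lambda^2y^2e^{-y/2}).$$
By (A.3) and Wick's formula,
$$\begin{aligned}
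e^{r^2Q/2}M_3&=ir\big(c_1(q_1\cdot q_2)+q_2(q_1\cdot c_2)+q_1(q_2\cdot c_3)\big)+O\big(\lambda^3(y^2+y^3)\big),\\
e^{r^2Q/2}M_4&=U+O\big(\lambda^2(y+y^4)\big).
\end{aligned}$$
Substituting the expansions of $rc_m$ and of the exponential gives the result. ∎

## Appendix B. Auxiliary results concerning the force

*Proof of Lemma 3.2.* For $\nu\le1$, the field $w$ is bounded uniformly in $\nu$, and hence so is $B_\nu$.

For $\nu\ge1$, we have $w=\nu^{-1}\nabla(\phi^2/2)+O(\nu^{-2})$ in $L^2$, and the operator $(-\Delta)^{-1}(2\nu-\Delta)^{-1}\operatorname{div}$ has norm $O(\nu^{-1})$. The quadratic form defining $B_\nu$ vanishes on gradient fields, because its Fourier summand is then odd. The integral is therefore $O(\nu^{-4})$.

(a) Each frequency of $\phi^A$ is $\pm2\pi e_m$ or $\pm4\pi e_m$. Any four such vectors with sum zero are paired. Hence $B_\nu=0$, by (4.5) and reflection.

In the $m$-th component of $A$, the summands of $\phi^A$ that depend on other coordinates integrate to zero. In one dimension, with $\psi=(-\Delta)^{-1}\phi$,
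$$A=-2\int\psi''\psi\psi'=\int(\psi')^3.$$
For $\phi=\cos2\pi x+\sin4\pi x$, we have $\psi'=-\frac{\sin2\pi x}{2\pi}+\frac{\cos4\pi x}{4\pi}$, and the integral equals $-3/(64\pi^3)$. The formula follows because $A$ is cubic.

(b) Translation by $e_1/2$ changes the sign of $\phi^B$, so $A=0$. Put $X_m=2\pi x_m$ and
$$f_1=\cos(X_1+\tfrac\pi4),\qquad f_2=\cos X_1\cos X_2,\qquad\alpha_m=(\nu+4\pi^2m)^{-1}.$$
Then $w=\frac12\nabla(\alpha_1f_1^2+\alpha_2f_2^2)+w'$, where $w'=\alpha_1f_2\nabla f_1+\alpha_2f_1\nabla f_2$. Translation by $e_2/2$ preserves the gradient part and changes the sign of $w'$. There are thus no cross terms, and only $w'$ contributes. Explicitly,
$$\begin{aligned}
w'_1&=-\pi\cos X_2\,\big[(\alpha_1+\alpha_2)\sin(2X_1+\tfrac\pi4)+(\alpha_1-\alpha_2)/\sqrt2\big],\\
w'_2&=-\pi\alpha_2\sin X_2\,\big[\cos(2X_1+\tfrac\pi4)+1/\sqrt2\big],\\
\operatorname{div}w'&=-2\pi^2\cos X_2\,\big[(2\alpha_1+3\alpha_2)\cos(2X_1+\tfrac\pi4)+\alpha_2/\sqrt2\big].
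\end{aligned}$$
By orthogonality, only the mode $\cos X_2$ survives, and only in the first component. Therefore
$$B_\nu=(1+\nu)^4\,\frac{\pi^3(\alpha_1-\alpha_2)\alpha_2}{4\pi^2(2\nu+4\pi^2)}\,e_1.$$
Since $\alpha_1-\alpha_2=4\pi^2\alpha_1\alpha_2$, this is the stated formula. ∎
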